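# Train-Validation Splitting and Low-Rank Representations: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saunshi, Gupta and Hu (2021) state that, for regression tasks on a $k$-dimensional subspace, every near-minimizer of the train-validation objective has rank $k$ and nearly spans that subspace. Their inner loop is unregularized least squares, so the statement depends on how ties between solutions are broken. With the rule used in their appendix, the theorem is false in high dimension. We give a short proof of the corrected theorem, with no loss in the constants, from one orthogonal decomposition. It holds in every dimension if the inner loop returns the predictor of least norm. It holds for every rule, including theirs, if the dimension is at most $1+n^2/(k+1)$, where $n$ is the size of the train split. For their rule, this range cannot be enlarged by more than a constant factor.

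## 1 Introduction

Many meta-learners fit each task on one part of its data and score the fit on another. Saunshi, Gupta and Hu (2021), henceforth SGH, explain the value of this train-validation (tr-val) split through the rank of the learned representation. Their main result, Theorem 5.4, says that minimizing the tr-val objective recovers the subspace containing the tasks, with no explicit regularizer.

Most of their proof goes into a closed form for the objective. Its hardest case is a representation whose rank exceeds the number of samples. There the inner loop has many solutions, and the closed form is incorrect. The contributions of this note are as follows.

- **Big picture:** With the inner loop of SGH's appendix, their theorem cannot be proved as stated, because it is false. It becomes true after either bounding the dimension or changing how ties are broken.
- **Short proof:** One argument establishes both corrected versions, with all of the original conclusions (Theorem 5.1). It treats all ranks through one identity and never uses the singular values of the representation.
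- **Necessity of the correction:** In high dimension an explicit invertible matrix beats every matrix of rank $k$. The claims about the optimal value, the rank and the meta-testing loss then all fail (Theorem 5.3).

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 states the results and explains their proofs. Appendix B contains the short proof, and Appendix C the counterexample.

## 2 Related Work

**Data splitting:** Bai et al. (2021) compare splitting and non-splitting objectives for learning a centroid. Zuo et al. (2023) study splitting for neural network classifiers. Yüksel et al. (2023) study the representations learned by first-order ANIL. We know of no later proof or correction of SGH's theorem.

**Risk of least squares:** Breiman and Freedman (1983) compute the risk of Gaussian least squares with fewer features than samples. Belkin et al. (2020, Theorem 1) extend this to the least-norm interpolator, by splitting the error along the row space and kernel of the design. Muthukumar et al. (2020, Theorem 1) show that every interpolator pays the row-space part; see also Zhou et al. (2020, Proposition 4.3). Lemma 5.2 combines these known ideas, and we prove it in full. The plan of comparing ranks below, at and above $k$ is SGH's.

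**Weighted interpolation:** Many weak features can act as a ridge penalty (Kobak et al., 2020; Zhou et al., 2020). This known mechanism drives our counterexample. Wu and Xu (2020) optimize the weights on features, and Sun et al. (2021) show that overparameterized weighted representations can be preferable in meta-learning. Correcting a posterior mean so that it interpolates, as we do in Appendix C, follows the idea of Oravkin and Rebeschini (2021). What we add is a finite-sample bound and its consequences for SGH's theorem.

## 3 Preliminaries

**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $A^\dagger$ for the pseudo-inverse, $P_A=AA^\dagger$ for the projection onto the column space, and $P_A^\perp=I-P_A$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries, and has full rank almost surely. Our $n$ and $N$ are SGH's $n_1$ and $\bar n_1$.

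**A Gaussian moment:** For an $n\times r$ standard Gaussian matrix $Z$ with $n\ge2$,

$$
h(n,r):=\mathbb E\|Z^\dagger\|^2=
\begin{cases}\dfrac{\min\{n,r\}}{|n-r|-1}&\text{if }|n-r|\ge2,\\[2mm] \infty&\text{otherwise.}\end{cases}
\tag{1}
$$

To check this classical fact, transpose so that $r\le n$. The $i$-th diagonal entry of $(Z^\top Z)^{-1}$ is the reciprocal of the squared distance from column $i$ to the span of the other columns. That squared distance is $\chi^2_{n-r+1}$. Finally, $\mathbb E[1/\chi_j^2]$ equals $1/(j-2)$ for $j\ge3$ and is infinite for $j=1,2$.

## 4 Meta-Learning of Linear Representations

### 4.1 Subspace Instance

Let $A^*\in\mathbb R^{d\times k}$ satisfy $A^{*\top}A^*\succeq sI_k$ with $s>0$, and let $V$ be its column space. A task is a vector $v\sim\mu=\mathcal N(0,A^*A^{*\top})$. Its data are a standard Gaussian matrix $X\in\mathbb R^{n\times d}$ and labels

$$Y=Xv+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_n),$$

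where $v,X,\eta$ are independent. SGH define $A^*$ to have orthonormal columns ($s=1$), while their proof rescales to $\|A^*\|=1$ ($s=1/k$). Our results cover both conventions.

### 4.2 Learners and Evaluation

**Base-learner:** A representation is a matrix $A\in\mathbb R^{d\times D}$ with $D\ge k$. SGH state their theorem for $D=d$. The inner loop chooses a head $w$ minimizing $\frac1n\|XAw-Y\|^2+\lambda\|w\|^2$ and outputs the predictor $\hat v=Aw$.

For $\lambda=0$, a *rule* is any measurable choice of minimizer. The choice affects $\hat v$ only when $\operatorname{rank}A>n$. Two rules are natural.

- The **min-head rule** takes the smallest $\|w\|$, so that $\hat v=A(XA)^\dagger Y$. SGH's main text leaves the choice open, and their appendix uses this rule.
- The **min-predictor rule** takes the smallest $\|Aw\|$.

They give the same predictor when the nonzero singular values of $A$ are all equal.

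**Meta-learner:** Take $\lambda=0$. A fresh validation point has expected squared error $\sigma^2+\|\hat v-v\|^2$. By the strong law of large numbers, the tr-val objective with infinitely many tasks is therefore

$$\mathcal L^{\text{tr-val}}(A)=\sigma^2+R(A),\qquad R(A):=\mathbb E\|\hat v-v\|^2,$$

for any size of the validation split. We call $A$ *$\tau$-optimal* if $R(A)\le\inf R+\tau$.

**Meta-testing:** Let $R^{\text{test}}_{\bar\lambda,N}(A)$ be the same excess loss $\mathbb E\|\hat v-v\|^2$ with $N$ samples, penalty $\bar\lambda$, and $v$ drawn from a distribution $\bar\mu$ on $V$. Fix $\kappa$ such that

$$\mathbb E_{\bar\mu}[vv^\top]\preceq\kappa A^*A^{*\top}.$$

Such a $\kappa$ exists whenever $\bar\mu$ has finite second moments. SGH's proof treats $\bar\mu=\mu$, where $\kappa=1$, and their bound is the case $\kappa=1$ below. For general $\bar\mu$ a scale factor is needed, since the excess loss is at least $\mathbb E_{\bar\mu}\|P_A^\perp v\|^2$.

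## 5 Theoretical Results

Throughout, $n\ge2k+2$ and

$$m=n-k-1\ge k+1,\qquad R_0=\frac{\sigma^2k}{m},\qquad r_*=1+\frac{n^2}{k+1}.$$

### 5.1 Result for the Train-Validation Objective

**Theorem 5.1.** *Let $0<\sigma^2\le sm/2$ and $0\le\tau<\sigma^2/m$. Assume one of the following:*

- *(a) the rule is arbitrary and $\min\{d,D\}\le r_*$;*
- *(b) the rule is min-predictor, and $d,D$ are arbitrary.*

*Then:*

- *(i) $\min_A R(A)=R_0$;*
- *(ii) every $\tau$-optimal $A$ satisfies $\operatorname{rank}A=k$ and $\|P_AA^*-A^*\|^2\le\tau$;*
- *(iii) for every such $A$ and every $N>2k+2$,*

$$\inf_{\bar\lambda\ge0}R^{\text{test}}_{\bar\lambda,N}(A)\le2\kappa\tau+\frac{2k\sigma^2}{N}.$$

These are the conclusions of the full version of SGH's theorem, given in their Appendix C. They assume neither (a) nor (b). Their noise condition $\sigma^2<m/(3k)$ implies ours under both normalizations of $A^*$.

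**Proof sketch.** The data determine the error along the row space of the projected design. A rule can alter only the orthogonal component. This gives the following identity.

**Lemma 5.2.** *For any task distribution with $t=\mathbb E\|v\|^2<\infty$, put $b=\mathbb E\|P_A^\perp v\|^2$ and $r=\operatorname{rank}A$. For every rule,*

$$R(A)=b+(\sigma^2+b)\,h(n,r)+e,\qquad e\ge0.\tag{2}$$

*If $r\le n$, then $e=0$. If $r>n$ and the rule is min-predictor, then $e=(1-n/r)(t-b)$.*

At rank $k$, the identity gives $R(A)\ge R_0+b$. Every other rank costs at least $R_0+\sigma^2/m$. Below $k$ this is because $b$ is large, and between $k$ and $r_*$ it is because $h$ is large. The term $e$ is needed only beyond $r_*$.

### 5.2 Failure of the Min-Head Rule in High Dimension

**Theorem 5.3.** *Use the min-head rule, with $A^{*\top}A^*=sI_k$, $\bar\mu=\mu$, $\sigma>0$ and $D=d\ge n+k+2$. Put $\rho=\sigma^2/s$. The invertible matrix*

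$$A_{\rm full}=P_{A^*}+\sqrt{\frac{\rho}{d-k}}\;P_{A^*}^\perp$$

*satisfies*

$$R(A_{\rm full})\le\frac{\sigma^2k}{m+\rho}+\frac{sn(n+1+\rho)}{d-k-n-1}.\tag{3}$$

*Hence $\inf R<R_0$ for all large $d$. Whenever $\inf R<R_0$, no $\tau$-optimal matrix with $\tau<R_0-\inf R$ has rank $k$, and conclusion (iii) with $\kappa=1$ fails for arbitrarily small $\tau>0$.*

**Implications.** Take $k=1$, $n=4$, $\sigma^2=1/2$, $s=1$ and $d=500$. All of SGH's hypotheses hold, under either normalization. Their claimed optimum is $R_0=0.25$, whereas

$$R(A_{\rm full})\le0.2+\frac{22}{494}<0.245.$$

Theorem 5.3 applies to every $n\ge2k+2$ and every $\sigma>0$. Adjusting the absolute constants in their hypotheses therefore cannot repair the statement.

The range in (a) also has the right order. Take $s=1/k$ and $\sigma^2=m/(4k)$. Then $R_0=1/4$, and (3) gives

$$R(A_{\rm full})\le\frac15+\frac{n(5n+2)}{4k(d-k-n-1)}.$$

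This is below $1/4$ once $kd>5n(5n+2)+k(k+n+1)$, and $d\ge30n^2/k$ suffices. For these parameters, SGH's conclusions are thus true for $d\le1+n^2/(k+1)$ and false for $d\ge30n^2/k$.

**Proof sketch.** A rank-$k$ representation spanning $V$ forces the inner loop to run ordinary least squares on $V$. Ridge regression with parameter $\rho$ is strictly better, because it computes the posterior mean. The $d-k$ weak directions of $A_{\rm full}$ add approximately $\rho I_n$ to the Gram matrix, and so supply that ridge penalty.

### 5.3 Comparison to Prior Work

**The incorrect step:** In proving their Theorem C.1 for $r>n$, SGH average over a random permutation matrix $P$ and a random diagonal sign matrix $E$. They replace $PES^2EP^\top$ by $S^2$, where $S$ is the diagonal matrix of nonzero singular values of $A$. This is valid for all $P$ only if those values are equal. The resulting formula implies $R(A)\ge1-n/r$. In the numerical example above, it would give $R(A_{\rm full})\ge0.992$.

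**What is simpler:** SGH expand bias and variance separately in two regimes. They then use the symmetrization above and a matrix inequality in $S$ (their Lemma C.2). Their comparison of ranks uses the mean value theorem, separate cases for $\sigma<1$ and $\sigma\ge1$, and a minimization over $r$. Here Pythagoras' theorem and (1) replace the matrix calculations, and each range of ranks takes one chain of elementary inequalities.

## 6 Discussions and Future Work

The tr-val objective selects rank $k$ as long as extra directions cannot cheaply act as a regularizer. Under the min-head rule, they can do so in sufficiently high dimension. Our counterexample still has $k$ dominant singular values, so it is consistent with the low *effective* rank in SGH's experiments. It does not affect their theorem on the non-splitting objective.

For the min-head rule, we have not determined the exact dimension threshold at each noise level. Nor have we decided whether the bound $\|P_AA^*-A^*\|^2\le\tau$ alone survives beyond that threshold.

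## A Appendix Overview

- Appendix B derives Theorem 5.1 from Lemma 5.2 and then proves the lemma. Together with (1), this is the entire proof of the corrected theorem.
- Appendix C proves Theorem 5.3. Nothing in Appendix B depends on it.

## B More on the Train-Validation Split

### B.1 Proof of Theorem 5.1

Let $r=\operatorname{rank}A$. For $v\sim\mu$ we have $b=\|P_A^\perp A^*\|^2$ and $t=\|A^*\|^2\ge sk$. For $r\le n-2$, equations (1) and (2) give

$$\sigma^2+R(A)=(\sigma^2+b)\,\frac{n-1}{n-r-1}.\tag{4}$$

We claim that

$$r\ne k\quad\Longrightarrow\quad R(A)\ge\frac{\sigma^2(k+1)}m=R_0+\frac{\sigma^2}{m}.\tag{5}$$

**Case 1: $r<k$.** Put $j=k-r\ge1$. Since $A^*A^{*\top}\succeq sP_{A^*}$,

$$b\ge s\operatorname{tr}(P_A^\perp P_{A^*})\ge sj\ge 2j\sigma^2/m.$$

Also $n-r-1=m+j\le n-1$. So (4) gives

$$\sigma^2+R(A)\ge\frac{\sigma^2(n-1)}{m}\Big(1+\frac{j}{m+j}\Big)\ge\frac{\sigma^2n}{m}=\sigma^2+\frac{\sigma^2(k+1)}m.$$

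**Case 2: $k<r\le r_*$.** By (2), $R(A)\ge\sigma^2h(n,r)$, so it suffices to show $h(n,r)\ge(k+1)/m$. For $r\le n+1$ this is immediate from (1). For larger $r$,

$$h(n,r)=\frac n{r-n-1}\ge\frac{n}{r_*-n-1}=\frac{k+1}m.$$

**Case 3: $r>r_*$.** This can occur only under (b). Here $r>n$, so $h(n,r)\ge n/r$ and $b+e\ge(1-n/r)t$. Therefore

$$R(A)\ge\Big(1-\frac nr\Big)t+\frac nr\,\sigma^2\ge\min\{t,\sigma^2\}\ge\frac{\sigma^2(k+1)}m.$$

The last step uses $t\ge sk\ge2k\sigma^2/m$ and $m\ge k+1$. This proves (5).

**Conclusion.** For $r=k$, equation (4) reads $R(A)=R_0+b(n-1)/m\ge R_0+b$. A matrix with column space $V$ attains $R_0$, so (i) follows from (5).

A $\tau$-optimal $A$ has $R(A)\le R_0+\tau<R_0+\sigma^2/m$. By (5) its rank is $k$, and then $b\le\tau$. This is (ii).

For (iii), take $\bar\lambda=0$ and apply Lemma 5.2 with $N$ samples and tasks from $\bar\mu$. We have $\bar b:=\mathbb E_{\bar\mu}\|P_A^\perp v\|^2\le\kappa\tau$ and $h(N,k)=k/(N-k-1)\le2k/N\le1$. Hence

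$$R^{\text{test}}_{0,N}(A)=\bar b+(\sigma^2+\bar b)\,h(N,k)\le2\kappa\tau+\frac{2k\sigma^2}N.\qquad\blacksquare$$

### B.2 Proof of Lemma 5.2

Let the columns of $U\in\mathbb R^{d\times r}$ be an orthonormal basis for the column space of $A$. Write $Z=XU$, $u=U^\top v$ and $\hat v=U\hat u$. Then

$$Y=Zu+\xi,\qquad \xi=XP_A^\perp v+\eta.$$

The matrix $Z$ is standard Gaussian and independent of $(XP_A^\perp,v,\eta)$. Given $Z$ and $v$, the vector $\xi$ is thus centered with covariance $(\sigma^2+\|P_A^\perp v\|^2)I_n$.

Every least-squares solution satisfies $Z\hat u=ZZ^\dagger Y$, and hence $Z^\dagger Z(\hat u-u)=Z^\dagger\xi$. Let $\Pi=I-Z^\dagger Z$ be the projection onto $\ker Z$. Then

$$\hat v-v=-P_A^\perp v+UZ^\dagger\xi+U\Pi(\hat u-u).$$

The three terms are mutually orthogonal. Their expected squared norms are $b$, $(\sigma^2+b)h(n,r)$ and $e:=\mathbb E\|\Pi(\hat u-u)\|^2$. This proves (2).

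If $r\le n$, then $\Pi=0$ almost surely. If $r>n$, the min-predictor rule gives $\hat u=Z^\dagger Y$, so $\Pi\hat u=0$. The law of $\Pi$ is rotation invariant and its trace is $r-n$, so $\mathbb E\Pi=(1-n/r)I_r$. Therefore $e=(1-n/r)\,\mathbb E\|u\|^2=(1-n/r)(t-b)$. $\blacksquare$

## C More on the Min-Head Rule

### C.1 Proof of Theorem 5.3: Value and Rank

Put $p=d-k$, and rotate so that $V$ is spanned by the first $k$ coordinates. Then $v=(u,0)$ with $u\sim\mathcal N(0,sI_k)$. Split $X=[X_1\ X_2]$ accordingly. The block $X_2$ is independent of $(X_1,u,Y)$.

The predictor $\beta=(\beta_1,\beta_2)$ returned for $A_{\rm full}$ minimizes

$$q(\beta)=\|\beta_1\|^2+\frac p\rho\|\beta_2\|^2\qquad\text{subject to }X\beta=Y.$$

The minimum is $q(\beta)=Y^\top K^{-1}Y$, where $K=X_1X_1^\top+\frac\rho pX_2X_2^\top$. Define

$$K_0=\mathbb E_{X_2}K=X_1X_1^\top+\rho I_n,\qquad a=K_0^{-1}Y,\qquad\gamma=(X_1^\top a,\ \rho X_2^\dagger a).$$

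Then $X\gamma=K_0a=Y$, so $\gamma$ is feasible. Given $X_1$, the vector $Y$ is centered with covariance $sK_0$, so $\mathbb E[a^\top K_0a]=sn$.

**The predictor is close to $\gamma$.** Completing the square gives $Y^\top K^{-1}Y\ge2a^\top Y-a^\top Ka$. The right side has mean $a^\top K_0a$ over $X_2$. Hence $\mathbb Eq(\beta)\ge sn$.

By (1) and rotation invariance, $\mathbb E_{X_2}\|X_2^\dagger a\|^2=\|a\|^2/(p-n-1)$. Since $a^\top K_0a=\|X_1^\top a\|^2+\rho\|a\|^2$, it follows that

$$\mathbb Eq(\gamma)=\mathbb E\Big[\|X_1^\top a\|^2+\frac{p\rho\|a\|^2}{p-n-1}\Big]\le\frac{snp}{p-n-1}.$$

As $\beta$ minimizes $q$ on an affine space containing $\gamma$, we have $q(\gamma-\beta)=q(\gamma)-q(\beta)$. Consequently

$$\mathbb E\|\beta_1-\gamma_1\|^2\le\frac{sn(n+1)}{p-n-1},\qquad
\mathbb E\|\beta_2\|^2\le\frac\rho p\,\mathbb Eq(\gamma)\le\frac{sn\rho}{p-n-1}.\tag{6}$$

**The vector $\gamma_1$ beats least squares.** Given $(X,Y)$, the vector $u$ is Gaussian with mean $\gamma_1$ and covariance $\sigma^2(X_1^\top X_1+\rho I_k)^{-1}$. Since $\beta$ is a function of $(X,Y)$,

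$$R(A_{\rm full})=\sigma^2\,\mathbb E\operatorname{tr}(X_1^\top X_1+\rho I_k)^{-1}+\mathbb E\|\beta_1-\gamma_1\|^2+\mathbb E\|\beta_2\|^2.$$

By (1), a uniformly chosen eigenvalue of $(X_1^\top X_1)^{-1}$ has mean $1/m$. Jensen's inequality for the concave function $x\mapsto x/(1+\rho x)$ bounds the first term by $\sigma^2k/(m+\rho)$. Together with (6), this proves (3).

Every matrix of rank $k$ has $R(A)\ge R_0$ by (4). So none is $\tau$-optimal when $\tau<R_0-\inf R$.

### C.2 Proof of Theorem 5.3: Meta-Testing

Suppose that (iii) holds with $\kappa=1$ for all sufficiently small $\tau>0$. We show that $\inf R\ge R_0$.

For each large $N$, choose an $N^{-2}$-optimal $A_N$ and a penalty $\lambda_N\ge0$ with

$$R^{\text{test}}_{\lambda_N,N}(A_N)\le\frac{2k\sigma^2}N+\frac3{N^2}.\tag{7}$$

Put $B_N=A_NA_N^\top(A_NA_N^\top+\lambda_NI)^\dagger$. Since $0\preceq B_N\preceq I$, we may pass to a subsequence along which $B_N\to B$.

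**Step 1: $B$ fixes $V$ pointwise, and $\|B\|^2\le2k$.** Realize the test design $\bar X$ as the first $N$ rows of one infinite Gaussian array, with labels $\bar Y$. Then $H_N=\bar X^\top\bar X/N\to I$ almost surely. The normal equations imply

$$\big(I+B_N(H_N-I)\big)\hat v=B_N\bar X^\top\bar Y/N.$$

On the event $\|H_N-I\|<1$, put $G_N=(I+B_N(H_N-I))^{-1}B_N$. On this event, the excess test loss given $\bar X$ is

$$\|(G_NH_N-I)A^*\|^2+\frac{\sigma^2}N\operatorname{tr}(G_NH_NG_N^\top).$$

Almost surely the event holds for all large $N$, and $G_N\to B$. Apply Fatou's lemma to the first term, and to $N$ times the second. By (7), we obtain $BA^*=A^*$ and $\|B\|^2\le2k$. In particular, $\dim\ker(I-B)\le2k\le n$.

**Step 2: noiseless tasks are recovered in the limit.** Let $X$ be an $n\times d$ training design, and put $M_N=A_N(XA_N)^\dagger$. The kernel of $X$ is a uniformly random subspace of codimension $n$. Almost surely it meets $\ker(I-B)$ only at $0$, so $I-B$ is positive definite on $\ker X$.

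Fix $v\in V$ and let $w=A_N^\top(A_NA_N^\top+\lambda_NI)^\dagger v$. The singular value decomposition of $A_N$ gives the following, also when $\lambda_N=0$:

$$A_Nw=B_Nv,\qquad\lambda_N\|w\|^2=v^\top B_N(I-B_N)v,\qquad A_N^\top(I-B_N)A_N\preceq\lambda_NI.$$

Let $w'$ be the projection of $w$ onto $\ker(XA_N)$. The vector $\Delta_N=A_Nw'=B_Nv-M_NXB_Nv$ lies in $\ker X$. Since $Bv=v$,

$$\Delta_N^\top(I-B_N)\Delta_N\le\lambda_N\|w'\|^2\le\lambda_N\|w\|^2\longrightarrow0.$$

Positive definiteness of the limit $I-B$ on $\ker X$ forces $\Delta_N\to0$. Thus $M_NXB_Nv\to v$ almost surely.

**Step 3: the Gauss–Markov bound.** Let the columns of $Q$ be an orthonormal basis of $V$, and put $F_N=XB_NQ$. Almost surely $M_NF_N\to Q$ and $F_N\to XQ$, which has full column rank. Since $F_NF_N^\dagger$ is an orthogonal projection,

$$\|M_N\|\ge\|M_NF_NF_N^\dagger\|\longrightarrow\|Q(XQ)^\dagger\|=\|(XQ)^\dagger\|.$$

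Label noise alone contributes $\sigma^2\,\mathbb E\|M_N\|^2$ to $R(A_N)$. Fatou's lemma and (1) now give

$$\inf R=\lim_N R(A_N)\ge\sigma^2h(n,k)=R_0.$$

Hence (iii) fails for arbitrarily small $\tau>0$ whenever $\inf R<R_0$. $\blacksquare$
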